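# A LASSO Certificate for Bayesian Variable Selection in Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a design dependent spike and slab prior for normal linear regression with known variance, under which a global statement about the posterior can be verified by local computations. The prior keeps the determinant factor and the double exponential slab of Yuan and Lin (2005), also allows an improper flat slab, and replaces their dimension penalty by a sign dependent weight. For every design and every response, we bound the total posterior probability of all competitors of a given model by four times a sum of at most $4p$ normal tail probabilities, computed from one least squares fit. The bound is small only when the model is a stable choice of the LASSO. It then certifies that this model is the global posterior mode and that the whole posterior is close in total variation to an explicit normal law. Under irrepresentable and signal strength conditions of the kind used for the LASSO, this happens with high probability, whatever the correlations among the inactive predictors. With the flat slab, the posterior prediction risk is then of oracle order, with no logarithmic factor. Without these two conditions, a sparsity oracle inequality still holds for designs in general position and suitable hyperparameters.

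**Key Words:** Model selection; LASSO; Hierarchical model; Global optimality; Transportation inequality.

## 1 Introduction

Suppose that a response vector $Y\in\mathbb R^n$ is related to the columns $x_1,\dots,x_p$ of a design matrix $X$ by

$$Y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,I), \tag{1.1}$$

and that we wish to identify the nonzero coefficients. The error variance is taken as known and scaled to one, and $p$ may exceed $n$. We write $\bar\Phi$ for the standard normal upper tail probability and $Z$ for a standard normal vector in $\mathbb R^n$, independent of $Y$.

A hierarchical Bayes formulation assigns a posterior probability to every candidate model (George and Foster, 2000). These probabilities are normalized by a sum with exponentially many terms. A stepwise search or a Markov chain may settle on one model, but it does not reveal whether the unvisited models contain a better one, or whether together they hold most of the mass. The underlying best subset problem is NP-hard (Natarajan, 1995).

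Yuan and Lin (2005) sought a formulation whose global solution is given by the LASSO. Their prior on a model $\gamma$ and its coefficients is proportional to

$$w^{|\gamma|}\,\frac{\sqrt{\det(X_\gamma'X_\gamma)}}{(2\pi)^{|\gamma|/2}}\;e^{-\tau\|\beta_\gamma\|_1}\,d\beta_\gamma . \tag{1.2}$$

Using a Laplace approximation, they argued that for $w=1$ the LASSO model has approximately the highest posterior probability. That probability can nevertheless be negligible. For an orthonormal design and $Y=0$ it equals $\{1+2e^{\tau^2/2}\bar\Phi(\tau)\}^{-p}$, which tends to zero if $\tau=o(p)$. The theory of posterior concentration calls instead for weights that decrease by a power of $p$ with each added variable (Castillo, Schmidt-Hieber and van der Vaart, 2015; Gao, van der Vaart and Zhou, 2020). Such weights bring the combinatorial search back.

Later computational guarantees restrict the design as a whole. Yang, Wainwright and Jordan (2016) proved rapid mixing under sparse eigenvalue and signal strength conditions, with a cap on the model size. Montanari and Wu (2024) treated sample sizes proportional to $p$. Kumar, Sarkar, Tian and Zhu (2025, 2026) gave samplers for random designs with coefficients drawn from the prior; these need no lower bound on the signal. Certificates that can be checked on the observed data exist for subset selection problems (Pilanci, Wainwright and El Ghaoui, 2015; Bertsimas, King and Mazumder, 2016), but they concern the best model and do not control a sum over models.

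In this paper we show that a strongly sparse prior and a global solution by the LASSO are compatible. We replace $w^{|\gamma|}$ in (1.2) by a weight that depends on the design and on the signs of the coefficients. Our main result, Theorem 4.1, is that for every $X$, every $Y$ and every signed model $s$,

$$P(s\mid Y)\ \ge\ 1-4\bar\Delta(s).$$

Here $\bar\Delta(s)$ is a sum of at most $4p$ normal tail probabilities, each concerning the entry or exit of a single predictor. It never involves the correlation between two excluded predictors, and yet it controls all of the up to $3^p-1$ competing models. We know of no earlier bound of this kind for a sparse prior and an unrestricted design. The bound is informative only when the LASSO selects $s$ stably, which requires the irrepresentable condition for $s$. We do not claim an efficient algorithm for every dataset.

Several ingredients are known. Priors obtained by passing a random vector through a proximal map were studied by Xu, Zhou, Hu and Duan (2022), and one member of our family is a penalized analogue of the canonical prior of Rissanen (2001). Bounding an integral by the expected optimum of a Gaussian perturbation is the idea behind the inequality of Vitale (1996); we derive our version from that of Talagrand (1996). Selesnick (2017) constructed a related nonconvex penalty that leaves the least squares criterion convex for any design. What is new here is the prior, together with a bound on its normalizing sum that has small relative error in any dimension when the LASSO is stable.

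Section 2 describes the prior. Section 3 computes the weight of one model and bounds the sum of all weights. Section 4 gives the certificate, and Section 5 studies the choice of hyperparameters and the behavior under repeated sampling. We conclude in Section 6. The longer proofs are in the appendices.

## 2 Hierarchical Model Formulation

We index a candidate model by a sign vector $s\in\{-1,0,1\}^p$, with support $\gamma$ and size $k=|\gamma|$. Let $\mathcal S$ be the set of those $s$ for which $X_\gamma$ has full column rank. For $s\in\mathcal S$ put

$$G=X_\gamma'X_\gamma,\qquad H=X_\gamma G^{-1}X_\gamma',\qquad a=X_\gamma G^{-1}s_\gamma,\qquad d(s)=\|a\|^2=s_\gamma'G^{-1}s_\gamma .$$

For the empty model, $H=0$, $a=0$ and $\det G=1$. Up to scale, $a$ is the equiangular direction of Efron, Hastie, Johnstone and Tibshirani (2004).

The LASSO at level $\mu$ for a response $y$ minimizes $\frac12\|y-X\beta\|^2+\mu\|\beta\|_1$. If its solution has signs $s$, then its nonzero coefficients and its residual are

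$$b(y,\mu)=G^{-1}(X_\gamma'y-\mu s_\gamma),\qquad r(y,\mu)=(I-H)y+\mu a. \tag{2.1}$$

Conversely, for $\mu>0$ the solution is unique and has signs $s$ whenever

$$|x_j'r(y,\mu)|<\mu\quad\text{for all } j\notin\gamma, \tag{2.2}$$

$$s_jb_j(y,\mu)>0\quad\text{for all } j\in\gamma; \tag{2.3}$$

see Wainwright (2009). Let $P_1(y,\mu,\rho)$ and $P_2(y,\mu,\rho)$ be the probabilities that (2.2) and (2.3), respectively, fail when $y$ is replaced by $y+\rho Z$. Thus $P_1$ measures the tendency of some predictor to enter the model, and $P_2$ the tendency of some predictor to leave it. Their dependence on $s$ is suppressed.

Our prior has two hyperparameters, $\lambda>0$ and $\tau\ge0$. With $\omega(s)=1-P_1(0,\lambda,1)$, it is given for $s\in\mathcal S$ by

$$\Pi(s,d\beta_\gamma)\ \propto\ \omega(s)\,e^{-\lambda^2d(s)/2}\,\frac{\sqrt{\det G}}{(2\pi)^{k/2}}\,e^{-\tau\|\beta_\gamma\|_1}\,I\{\operatorname{sign}(\beta_\gamma)=s_\gamma\}\,d\beta_\gamma , \tag{2.4}$$

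the remaining coefficients being zero. For $\tau>0$ the prior is proper, and given $s$ the magnitudes $|\beta_j|$, $j\in\gamma$, are independent exponential variables. For $\tau=0$ it is improper, but the posterior is proper.

For an orthonormal design, $d(s)=k$ and (2.4) is exactly (1.2) with $w=e^{-\lambda^2/2}/\{1-2\bar\Phi(\lambda)\}$. This is of the order of a negative power of $p$ when $\lambda$ is a multiple of $\sqrt{\log p}$. For other designs, $d(s)$ takes the place of the model size.

To see why this matters, let $e_1,e_2$ be orthonormal, and take $x_1,x_2=(1-\eta^2)^{1/2}e_2\pm\eta e_1$ and $Y=e_1/\eta$ with $\eta$ small. Either predictor alone reduces the residual sum of squares by one, while the two together reduce it by $\eta^{-2}$. Under a fixed dimension penalty, the pair is a dominant model that no check on single predictors can detect. Under (2.4), the signs $(1,-1)$ needed for this fit have $d(s)=\eta^{-2}$, so the prior charges for the cancellation at the same order as the gain.

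## 3 Posterior Analysis

### 3.1 A Single Model

Define $q(s)=1-P_2(Y,\tau,1)$ and

$$\Gamma(s)=\tfrac12\|(I-H)Y\|^2+\tau a'Y+\tfrac12(\lambda^2-\tau^2)\,d(s).$$

When $\beta_\gamma$ has signs $s_\gamma$, completing the square gives

$$\tfrac12\|Y-X_\gamma\beta_\gamma\|^2+\tau\|\beta_\gamma\|_1+\tfrac12\lambda^2d(s)=\Gamma(s)+\tfrac12\|X_\gamma\{\beta_\gamma-b(Y,\tau)\}\|^2 .$$

Since $b(Y+Z,\tau)$ has law $N(b(Y,\tau),G^{-1})$, integrating over $\beta_\gamma$ proves the following.

**Proposition 3.1** *Under (2.4), $P(s\mid Y)=W(s)/W_+$, where*

$$W(s)=\omega(s)\,q(s)\,e^{-\Gamma(s)},\qquad W_+=\sum_{s\in\mathcal S}W(s).$$

*Given $s$ and $Y$, the law of $\beta_\gamma$ is $N(b(Y,\tau),G^{-1})$ conditioned to have signs $s_\gamma$.*

For $\tau=0$, the center $b(Y,0)$ is the least squares estimate and $2\Gamma(s)$ is the residual sum of squares plus $\lambda^2d(s)$.

### 3.2 All Models

The difficulty lies in $W_+$. It can be bounded through a randomly perturbed LASSO.

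**Theorem 3.1** *Let $\tilde\beta$ be a LASSO solution at level $\lambda+\tau$ for the response $Y+2Z$. For every $X$, every $Y$, and all $\lambda>0$, $\tau\ge0$,*

$$\log W_+\ \le\ -E\left[\tfrac12\|Y-X\tilde\beta\|^2+\tau\|\tilde\beta\|_1-Z'X\tilde\beta\right], \tag{3.1}$$

*where the expectation is over $Z$.*

No term in (3.1) counts the models. Moreover, if we substitute for $\tilde\beta$ the formula $b(Y+2Z,\lambda+\tau)$ belonging to a fixed $s$, the right hand side becomes exactly $-\Gamma(s)$. This suggests that a model which survives perturbation accounts for almost all of $W_+$. The next section makes this precise.

## 4 Connection between the LASSO and the Posterior

For $s\in\mathcal S$ and $0<c<1$, we measure the instability of $s$ by

$$\Delta_c(s)=P_1(0,\lambda,1)+P_2(Y,\tau,1)+P_1(Y,\tau+c\lambda,1+c)+P_2(Y,\tau+\lambda/c,1+1/c).$$

**Theorem 4.1** *Let $X$ and $Y$ be arbitrary, and let $\lambda>0$, $\tau\ge0$, $0<c<1$ and $s\in\mathcal S$. Under the prior (2.4):*

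*(i) The posterior probability of $s$ satisfies*

$$P(s\mid Y)\ \ge\ 1-\frac{2}{1-c}\,\Delta_c(s).$$

*(ii) The posterior law of $\beta$ is within total variation distance $2\Delta_c(s)/(1-c)$ of the law under which $\beta_\gamma\sim N(b(Y,\tau),G^{-1})$ and the other coefficients vanish.*

*(iii) If $\Delta_c(s)<1/2$, then the LASSO solution for $Y$ is unique and has signs $s$ at every level in $[\tau+c\lambda,\ \tau+\lambda/c]$.*

The four probabilities in $\Delta_c$ need not be evaluated. By the union bound,

$$P_1(y,\mu,\rho)\le\sum_{j\notin\gamma}\sum_{\pm}\bar\Phi\!\left(\frac{\mu\pm x_j'r(y,\mu)}{\rho\,\|(I-H)x_j\|}\right),\qquad P_2(y,\mu,\rho)\le\sum_{j\in\gamma}\bar\Phi\!\left(\frac{s_jb_j(y,\mu)}{\rho\sqrt{(G^{-1})_{jj}}}\right). \tag{4.1}$$

A term with zero denominator is read as $0$ if its numerator is positive and as $1$ otherwise. Let $\bar\Delta(s)$ be the upper bound on $\Delta_{1/2}(s)$ obtained from (4.1). We arrive at the following procedure.

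1. Run the LASSO at level $\lambda+\tau$ and record its signs $s$.
2. If $s\in\mathcal S$, compute $\bar\Delta(s)$. This takes $O(np(k+1))$ arithmetic operations and at most $4p$ evaluations of $\bar\Phi$.
3. Report $s$ and $N(b(Y,\tau),G^{-1})$, with the guaranteed error bound $4\bar\Delta(s)$.

If $\bar\Delta(s)<1/8$, then $s$ is the unique model of highest posterior probability. By (iii), no model other than the LASSO model can pass this check. The estimate $b(Y,\tau)$ is then a relaxed LASSO estimate (Meinshausen, 2007).

**Remark** Suppose that $s$ satisfies (2.2) and (2.3) at $(Y,\lambda+\tau)$, that $b(Y,\tau)$ has signs $s_\gamma$, and that $|x_j'a|<1$ for all $j\notin\gamma$. If $(Y,\lambda,\tau)$ is multiplied by a factor tending to infinity, which is the small noise limit, then $\Delta_c(s)\to0$ for any fixed $c$ close enough to one. Hence $P(s\mid Y)\to1$.

A few predictors may be truly undecided, so that no single model dominates. They can be set aside and enumerated. For $A\subset\{1,\dots,p\}$, define $\Delta^A(s)$ in the same way as $\Delta_{1/2}(s)$, but with the indices in $A$ omitted from (2.2) and (2.3).

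**Theorem 4.2** *Let $\mathcal T$ consist of the $3^{|A|}$ sign vectors that agree with a given vector outside $A$. Suppose that $s\in\mathcal S$ and $\Delta^A(s)\le1/4$ for all $s\in\mathcal T$. Then, provided the denominator is positive,*

$$P(\mathcal S\setminus\mathcal T\mid Y)\ \le\ \frac{3\sum_{s\in\mathcal T}\Delta^A(s)\,e^{-\Gamma(s)}}{\sum_{s\in\mathcal T}W(s)} .$$

## 5 Prior Elicitation and Sampling Properties

The results so far are deterministic. They therefore also apply to an empirical Bayes posterior in which $\lambda$, $\tau$ and the noise scale have been estimated from the data. We now take fixed hyperparameters and ask when the certificate succeeds and how accurate the posterior is.

Throughout this section, $\|x_j\|\le1$ for all $j$, and $Y=\theta+\epsilon$ with $\epsilon\sim N_n(0,I)$ and an arbitrary mean $\theta\in\mathbb R^n$.

**Definition 5.1** For $t>0$, a model $s\in\mathcal S$ is called *$t$-recoverable* if

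(i) $\lambda(1-|x_j'a|)\ge4t$ for all $j\notin\gamma$;

(ii) $s_jb_j(\theta,\mu)\ge4t\sqrt{(G^{-1})_{jj}}$ for all $j\in\gamma$, at both $\mu=\tau$ and $\mu=\tau+2\lambda$.

Condition (i) is the irrepresentable condition of Zhao and Yu (2006) with margin $4t/\lambda$. Condition (ii) asks that each coefficient exceed its shrinkage bias by $4t$ standard errors. Conditions of this kind are the standard ones for sign recovery by the LASSO (Wainwright, 2009).

**Theorem 5.1** *Let $\theta=X\beta^0$, and suppose that $s=\operatorname{sign}(\beta^0)$ is $t$-recoverable. For $0<\delta\le1$, with probability at least $1-8pe^{-t^2/2}/\delta$, the procedure of Section 4 returns $s$ with $4\bar\Delta(s)<\delta$.*

For example, suppose that the irrepresentable condition holds with margin $\eta$. Take $t=\sqrt{6\log p}$, $\lambda=4t/\eta$ and $\tau=0$, and suppose that (ii) holds. With probability at least $1-8/p$, the posterior is then within $1/p$ of the normal law centered at the least squares estimate in the true model, and the procedure verifies this bound from the data. No sparse eigenvalue condition, cap on the model size or upper bound on the coefficients is needed.

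Next we consider the posterior prediction risk

$$R(\theta)=E\int\|X\beta-\theta\|^2\,\Pi(d\beta\mid Y).$$

Here the mean need not belong to the model, so small coefficients can be absorbed into an approximation error.

**Theorem 5.2** *Let $t=\sqrt{2\log(4p)}$. For every $\theta$ and every $t$-recoverable model $s$,*

$$R(\theta)^{1/2}\ \le\ \{2k+\tau^2d(s)\}^{1/2}+5\|(I-H)\theta\|+7 .$$

A Bayesian who knows the true model and gives its coefficients a flat prior has posterior risk exactly $2k$. For $\tau=0$ and a recoverable true model, Theorem 5.2 gives $2k+O(\sqrt k+1)$. By contrast, the LASSO that locates this model has error $H\epsilon-\lambda a$, and $\|\lambda a\|^2$ is at least of order $k\log p$ for an orthonormal design.

The posterior remains accurate when the true model is not recoverable. Call $X$ *in general position* if, whenever $\|X'v\|_\infty\le1$, the columns with $|x_j'v|=1$ are linearly independent. Almost every design has this property. For a nonempty $\gamma$, define the compatibility constant (van de Geer and Bühlmann, 2009)

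$$\phi(\gamma)=\inf\left\{\sqrt{|\gamma|}\,\|Xh\|/\|h_\gamma\|_1:\ h_\gamma\ne0,\ \|h_{\gamma^c}\|_1\le2\|h_\gamma\|_1\right\},$$

and put $\phi(\emptyset)=1$.

**Theorem 5.3** *Suppose that $X$ is in general position, $\lambda\ge8\sqrt{2\log(4p)}$ and $0\le\tau\le\lambda$. There is a universal constant $C$ such that, for every $\theta$ and every $\bar\beta$ whose support $\gamma$ has $\phi(\gamma)>0$,*

$$R(\theta)\le C\left\{\|X\bar\beta-\theta\|^2+\frac{\lambda^2|\gamma|}{\phi(\gamma)^2}+1\right\}.$$

This is the familiar rate for the LASSO and for sparse priors. Its role here is to show that the certificate has not been obtained by giving up that rate.

## 6 Summary

We have modified the prior of Yuan and Lin so that it penalizes large models strongly and still admits a global analysis through the LASSO. Checks on single predictors bound the posterior mass of all competing models, for any design and response. When the LASSO is stable, one LASSO fit and one least squares fit give the entire posterior, with a guaranteed error.

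The certificate is a sufficient condition only. When it fails we do not provide an efficient sampler, and we have not determined when the bound of Theorem 4.2 is small. The sampling results assume a known variance and fixed hyperparameters. Their constants are conservative, and we have not studied numerical performance.

## References

[1] Bertsimas, D., King, A. and Mazumder, R. (2016), Best subset selection via a modern optimization lens, *Ann. Statist.*, **44**, 813-852.

[2] Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015), Bayesian linear regression with sparse priors, *Ann. Statist.*, **43**, 1986-2018.

[3] Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004), Least angle regression, *Ann. Statist.*, **32**, 407-499.

[4] Gao, C., van der Vaart, A. and Zhou, H. (2020), A general framework for Bayes structured linear models, *Ann. Statist.*, **48**, 2848-2878.

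[5] George, E. I. and Foster, D. P. (2000), Calibration and empirical Bayes variable selection, *Biometrika*, **87**, 731-747.

[6] Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025), Spike-and-slab posterior sampling in high dimensions, arXiv:2503.02798.

[7] Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026), High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression, arXiv:2609.08873.

[8] Meinshausen, N. (2007), Relaxed Lasso, *Comput. Statist. Data Anal.*, **52**, 374-393.

[9] Montanari, A. and Wu, Y. (2024), Provably efficient posterior sampling for sparse linear regression via measure decomposition, arXiv:2406.19550.

[10] Natarajan, B. K. (1995), Sparse approximate solutions to linear systems, *SIAM J. Comput.*, **24**, 227-234.

[11] Oymak, S. and Hassibi, B. (2016), Sharp MSE bounds for proximal denoising, *Found. Comput. Math.*, **16**, 965-1029.

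[12] Pilanci, M., Wainwright, M. J. and El Ghaoui, L. (2015), Sparse learning via Boolean relaxations, *Math. Program.*, **151**, 63-87.

[13] Rissanen, J. (2001), Strong optimality of the normalized ML models as universal codes and information in data, *IEEE Trans. Inform. Theory*, **47**, 1712-1717.

[14] Selesnick, I. (2017), Sparse regularization via convex analysis, *IEEE Trans. Signal Process.*, **65**, 4481-4494.

[15] Talagrand, M. (1996), Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.*, **6**, 587-600.

[16] van de Geer, S. and Bühlmann, P. (2009), On the conditions used to prove oracle results for the Lasso, *Electron. J. Statist.*, **3**, 1360-1392.

[17] Vitale, R. A. (1996), The Wills functional and Gaussian processes, *Ann. Probab.*, **24**, 2172-2178.

[18] Wainwright, M. J. (2009), Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), *IEEE Trans. Inform. Theory*, **55**, 2183-2202.

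[19] Xu, M., Zhou, H., Hu, Y. and Duan, L. L. (2022), Bayesian inference using the proximal mapping: uncertainty quantification under varying dimensionality, arXiv:2108.04851.

[20] Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016), On the computational complexity of high-dimensional Bayesian variable selection, *Ann. Statist.*, **44**, 2497-2532.

[21] Yuan, M. and Lin, Y. (2005), Efficient empirical Bayes variable selection and estimation in linear models, *J. Amer. Statist. Assoc.*, **100**, 1215-1225.

[22] Zhao, P. and Yu, B. (2006), On model selection consistency of Lasso, *J. Mach. Learn. Res.*, **7**, 2541-2563.

## Appendix A – Proof of Theorem 3.1

In Appendices A and B, $Y$ is fixed. We put $\kappa=\tau/\lambda$ throughout.

We first write $W_+$ as a single integral. For $s\in\mathcal S$, let $C_s$ be the open set of all $y$ satisfying (2.2) and (2.3) with $\mu=\lambda$. For $y\in C_s$, let $\beta$ be $b(y,\lambda)$ padded with zeros, and let

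$$u=X\beta=Hy-\lambda a,\qquad v=y-u=(I-H)y+\lambda a. \tag{A.1}$$

For every $j$ we then have

$$|x_j'v|\le\lambda,\qquad \beta_j\,x_j'v=\lambda|\beta_j|. \tag{A.2}$$

Any two pairs $(\beta,v)$ and $(\bar\beta,\bar v)$ that obey (A.2) at index $j$ satisfy

$$(\beta_j-\bar\beta_j)\,x_j'(v-\bar v)\ge0. \tag{A.3}$$

The sets $C_s$ are disjoint. Indeed, if $u+v=\bar u+\bar v$, then summing (A.3) over $j$ gives $-\|v-\bar v\|^2\ge0$. Hence $v=\bar v$, and $x_j'v$ determines $s_j$.

Define

$$J(y)=\tfrac12\|Y-u\|^2+\tfrac12\|v\|^2+\kappa\,u'v .$$

Substituting (A.1) gives

$$J(y)=\Gamma(s)+\tfrac12\|y-m_s\|^2,\qquad m_s=HY+(\lambda-\tau)a. \tag{A.4}$$

The vectors $r(m_s+Z,\lambda)=r(Z,\lambda)$ and $b(m_s+Z,\lambda)=b(Y+Z,\tau)$ are independent. Therefore

$$(2\pi)^{-n/2}\int_{C_s}e^{-J(y)}\,dy=\omega(s)\,q(s)\,e^{-\Gamma(s)}=W(s).$$

By the same computation and Proposition 3.1, if $y$ has density proportional to $e^{-J}$ on $\bigcup_sC_s$, then the associated pair $(s,\beta)$ has the posterior law.

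**Lemma A.1** *Let $\Omega$ be a nonempty finite union of disjoint open sets, on each of which $(u,v)$ is given by (A.1) for some $s\in\mathcal S$. Let $M=(2\pi)^{-n/2}\int_\Omega e^{-J}$, and let $Q$ have density proportional to $e^{-J}$ on $\Omega$. There is a coupling of $y\sim Q$ with a standard normal $Z$ such that $\log M\le-E\,L(u,v)$, where*

$$L(u,v)=\tfrac12\|Y-u\|^2-Z'u+\tfrac12\|v-Z\|^2+\kappa\,u'v .$$

*Proof.* The inequality of Talagrand (1996) states that any law $Q$ with finite relative entropy $\mathrm{KL}$ with respect to $N_n(0,I)$ admits a coupling with $\frac12E\|y-Z\|^2\le\mathrm{KL}$. Here $\mathrm{KL}=E[\frac12\|y\|^2-J(y)]-\log M$, which is finite by (A.4). It remains to note that $J(y)-y'Z+\frac12\|Z\|^2=L(u,v)$. ∎

*Proof of Theorem 3.1.* Take $\Omega=\bigcup_sC_s$, so that $M=W_+$. Put $u^*=X\tilde\beta$ and define $v^*$ by

$$Y+2Z=u^*+(1+\kappa)v^*.$$

The optimality conditions of the LASSO say that $(\tilde\beta,v^*)$ satisfies (A.2). Expanding both sides shows that

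$$\begin{aligned}L(u,v)={}&\tfrac12\|u-v-u^*+Z\|^2+(1+\kappa)\,u'(v-v^*)+u^{*\prime}(v^*-v)\\&+\tfrac12\|Y-u^*\|^2+\kappa\,u^{*\prime}v^*-Z'u^* .\end{aligned}$$

By (A.2), the three terms on the first line are nonnegative and $\kappa u^{*\prime}v^*=\tau\|\tilde\beta\|_1$. The second line depends on $Z$ only, so its expectation does not depend on the coupling. Lemma A.1 now gives (3.1). ∎

## Appendix B – Proofs of Theorems 4.1 and 4.2

**Lemma B.1** *Let $g\ge0$ be a $\rho$-Lipschitz function of a standard normal vector, with $P(g>0)\le\varepsilon<1$. Then $Eg^2\le\rho^2\varepsilon/(1-\varepsilon)$.*

*Proof.* The gradient of $g$ vanishes almost everywhere on $\{g=0\}$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}g\le E\|\nabla g\|^2\le\rho^2\varepsilon$. The Cauchy–Schwarz inequality gives $(Eg)^2\le\varepsilon Eg^2$. Adding the two bounds proves the claim. ∎

We treat the two theorems together. Fix $s\in\mathcal S$, $0<c<1$ and a possibly empty set $A$. Omitting the indices in $A$ from (2.2) and (2.3), write

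$$\omega=1-P_1(0,\lambda,1),\qquad q=1-P_2(Y,\tau,1),$$

$$\varepsilon_1=P_1(Y,\tau+c\lambda,1+c),\qquad\varepsilon_2=P_2(Y,\tau+\lambda/c,1+1/c).$$

Assume that $\omega>0$.

*Step 1: the region of integration.* Let $C_s^A$ be defined like $C_s$ but with the indices in $A$ omitted, and define $(\beta,u,v)$ on it by (A.1). Let $\Omega$ be the union of $C_s^A$ and all $C_{\bar s}$ with $\bar s\in\mathcal S$, $\bar s\ne s$ and $\bar s_A=s_A$.

On each of these sets, (A.2) holds for $j\notin A$. In addition, $\beta_j=0$ for $j\in A\setminus\gamma$, and $x_j'v=\lambda s_j$ for $j\in A\cap\gamma$. Hence (A.3) holds for all $j$, with equality for $j\in A$, and the argument of Appendix A shows that the sets are disjoint. By (A.4),

$$M=\omega q\,e^{-\Gamma(s)}+\sum_{\bar s\ne s,\ \bar s_A=s_A}W(\bar s). \tag{B.1}$$

*Step 2: two inequalities valid on all of $\Omega$.* From now on $H$, $a$, $b$ and $r$ refer to the fixed model $s$. Define the closed convex sets

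$$\begin{aligned}F&=\{v^*:\ X_\gamma'v^*=\lambda s_\gamma,\ \ |x_j'v^*|\le\lambda\text{ for }j\notin\gamma\cup A\},\\ O&=\{X_\gamma h:\ s_jh_j\ge0\text{ for }j\in\gamma\setminus A\}.\end{aligned}$$

The set $F$ is nonempty because $\omega>0$. Put

$$u_0=H(Y+Z)-\tau a,\qquad v_0=(I-H)Z+\lambda a,\qquad \xi=u-u_0,\qquad\zeta=v-v_0 .$$

For $y\in\Omega$, $v^*\in F$ and $u^*=X_\gamma h\in O$, Step 1 gives, term by term,

$$u'(v-v^*)=\sum_j\beta_j\,x_j'(v-v^*)\ge0,\qquad u^{*\prime}\zeta=\sum_{j\in\gamma}h_j(x_j'v-\lambda s_j)\le0. \tag{B.2}$$

*Step 3: an expansion of $L$.* Let $\alpha=\kappa+c$, and define

$$T_1=r\big(Y+(1+c)Z,\ \tau+c\lambda\big),\qquad T_2=c\,X_\gamma\, b\big(Y+(1+1/c)Z,\ \tau+\lambda/c\big).$$

Choose $v^*\in F$ so that $\alpha v^*$ is the point of $\alpha F$ nearest to $T_1$, and let $u^*$ be the point of $O$ nearest to $T_2$. The differences $g_1=\alpha v^*-T_1$ and $g_2=u^*-T_2$ depend on $Z$ only. They are orthogonal, because $X_\gamma'g_1=0$ and $g_2$ lies in the span of $X_\gamma$.

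The two partial gradients of $L$ at $(u_0,v_0)$ are

$$\begin{aligned}\nabla_uL&=-(I-H)\{Y+(1-\kappa)Z\}=\alpha v_0-T_1,\\ \nabla_vL&=\lambda a-HZ+\kappa u_0=\alpha u_0-T_2,\end{aligned}$$

and the quadratic part of $L$ is $\frac12\|\xi\|^2+\frac12\|\zeta\|^2+\kappa\xi'\zeta$. Since $u_0'(v_0-v^*)=0$, we also have

$$u'(v-v^*)=\xi'\zeta+u_0'\zeta+\xi'(v_0-v^*).$$

With $\Psi=\|\xi\|^2+\|\zeta\|^2-2c\,\xi'\zeta$, these facts combine into the identity

$$L(u,v)-L(u_0,v_0)=\tfrac12\Psi+\xi'g_1+\zeta'g_2+\alpha\,u'(v-v^*)-u^{*\prime}\zeta . \tag{B.3}$$

The last two terms contribute a nonnegative amount by (B.2). Let $D^2=\|g_1\|^2+\|g_2\|^2$. The Cauchy–Schwarz inequality for the positive definite form $\Psi$, together with $g_1'g_2=0$, gives

$$|\xi'g_1+\zeta'g_2|\le D\sqrt{\Psi/(1-c^2)}.$$

Finally,

$$EL(u_0,v_0)=\tfrac12\{\|(I-H)Y\|^2+\tau^2d(s)+k\}-k+\tfrac12\{\lambda^2d(s)+k\}+\tau\{a'Y-\tau d(s)\}=\Gamma(s).$$

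Taking expectations in (B.3) under the coupling of Lemma A.1, we obtain

$$\log M+\Gamma(s)\ \le\ E\left[D\sqrt{\frac{\Psi}{1-c^2}}-\frac\Psi2\right]\ \le\ \frac{ED^2}{2(1-c^2)} . \tag{B.4}$$

*Step 4: from distances to probabilities.* Each $\|g_i\|$ is a $(1+c)$-Lipschitz function of $Z$ that vanishes outside an event of probability $\varepsilon_i$. If $\varepsilon_1,\varepsilon_2<1$, then Lemma B.1 and (B.4) yield

$$M\ \le\ e^{-\Gamma(s)}\exp\left\{\frac{1+c}{2(1-c)}\left(\frac{\varepsilon_1}{1-\varepsilon_1}+\frac{\varepsilon_2}{1-\varepsilon_2}\right)\right\}. \tag{B.5}$$

*Proof of Theorem 4.1.* There is nothing to prove unless $\Delta_c(s)<1/2$. Take $A=\emptyset$, so that $M=W_+$. By (B.5),

$$P(s\mid Y)\ \ge\ \omega q\exp\left\{-\frac{1+c}{1-c}(\varepsilon_1+\varepsilon_2)\right\}\ \ge\ 1-(1-\omega)-(1-q)-\frac{1+c}{1-c}(\varepsilon_1+\varepsilon_2).$$

This proves (i).

On the set $\{\operatorname{sign}(\beta)=s\}$, the two laws in (ii) are multiples of the same probability measure, with masses $P(s\mid Y)$ and $q$. Their distance is thus at most $1-\min\{P(s\mid Y),q\}$, which proves (ii).

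For (iii), note that if (2.2) or (2.3) fails at $y$, then it fails at $y+\rho Z$ with probability at least $1/2$. Hence (2.2) holds at $(0,\lambda)$ and at $(Y,\tau+c\lambda)$. Convexity in $1/\mu$ then gives $|x_j'\{a+(I-H)Y/\mu\}|<1$ for all $j\notin\gamma$ and $\mu\ge\tau+c\lambda$. Similarly, (2.3) holds at $(Y,\tau)$ and at $(Y,\tau+\lambda/c)$, and so at every level in between. ∎

*Proof of Theorem 4.2.* Take $c=1/2$ and $s\in\mathcal T$. Since $\varepsilon_1+\varepsilon_2\le1/4$, the last factor of (B.5) is at most $e^{2(\varepsilon_1+\varepsilon_2)}\le1+3(\varepsilon_1+\varepsilon_2)$. By (B.1),

$$\sum_{\bar s\ne s,\ \bar s_A=s_A}W(\bar s)\le\{1-\omega q+3(\varepsilon_1+\varepsilon_2)\}\,e^{-\Gamma(s)}\le3\Delta^A(s)\,e^{-\Gamma(s)} .$$

Every model outside $\mathcal T$ appears on the left for exactly one $s\in\mathcal T$. Sum over $s\in\mathcal T$ and divide by $W_+\ge\sum_{s\in\mathcal T}W(s)$. ∎

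## Appendix C – Proofs of Theorems 5.1–5.3

*Proof of Theorem 5.1.* Each term of $\bar\Delta(s)$ is the probability of a half-space, given $Y$. Its expectation is the corresponding probability over both $\epsilon$ and $Z$, and $(I-H)\theta=0$.

For the two sums of type $P_1$, the level and the total noise scale are $(\lambda,1)$ and $(\tau+\lambda/2,\sqrt{13}/2)$. In both cases their ratio is at least $\lambda/4$, so condition (i) bounds each expected term by $\bar\Phi(t)$. For the two sums of type $P_2$, the total noise scales are $\sqrt2$ and $\sqrt{10}$, so condition (ii) gives the same bound. Therefore

$$E\bar\Delta(s)\le4p\bar\Phi(t)\le2pe^{-t^2/2}.$$

Markov's inequality and Theorem 4.1(iii) complete the proof. ∎

*Proof of Theorem 5.2.* Put $B=\|(I-H)\theta\|$. If the mean were $H\theta$, the preceding proof would show that each of the four probabilities in $\Delta_{1/2}(s)$ has expectation at most $2p\bar\Phi(t)\le1/4$. In particular, $\omega\ge3/4$.

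We use Appendix B with $A=\emptyset$ and $c=1/2$, so that $u$ is a posterior draw of $X\beta$. We have $M\ge\omega qe^{-\Gamma(s)}$, $\Psi\ge\frac34\|\xi\|^2$, and

$$D\sqrt{4\Psi/3}-\Psi/2\le\tfrac43D^2-\Psi/4.$$

The first inequality in (B.4) therefore gives, for each $Y$,

$$E(\|\xi\|^2\mid Y)\le\tfrac{16}3\left\{\tfrac43E(D^2\mid Y)+\log\frac1{\omega q}\right\}. \tag{C.1}$$

We average the right hand side over $Y$. Replacing $\theta$ by $H\theta$ moves $T_1$ by a distance $B$ and leaves $T_2$ unchanged. As functions of $(\epsilon,Z)$, the vectors $T_1$ and $T_2$ have Lipschitz constants at most $\sqrt{13}/2$ and $\sqrt{10}/2$. By Lemma B.1,

$$ED^2\le2B^2+2\cdot\tfrac{13}{12}+\tfrac{10}{12}=2B^2+3 .$$

Now regard $q$ as a continuous function of the response. Applying the Cauchy–Schwarz inequality to the normal likelihood ratio gives $q(y)^2\le q(Y)e^{\|y-Y\|^2}$ for every $y$. Hence

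$$\log\{1/q(Y)\}\le2\log2+\operatorname{dist}^2(Y,\{q\ge1/2\}).$$

Since $E\{1-q(Y)\}\le1/4$, this distance vanishes with probability at least $1/2$. Its mean square is at most one by Lemma B.1. Thus $E\log\{1/(\omega q)\}\le\log(4/3)+2\log2+1\le3$, and the right hand side of (C.1) has expectation at most $16B^2+49$.

Finally, $E\|u_0-\theta\|^2=B^2+2k+\tau^2d(s)$. The result follows from Minkowski's inequality, applied first given $Y$ and then over $Y$. ∎

*Proof of Theorem 5.3.* Put $\bar u=X\bar\beta$, $B=\|\theta-\bar u\|$ and $k=|\gamma|$, and let

$$F=\{g:\ X_\gamma'g=\lambda\operatorname{sign}(\bar\beta_\gamma),\ \|X'g\|_\infty\le\lambda\}.$$

As Oymak and Hassibi (2016) did for penalized least squares, we reduce the risk to Gaussian distances from $F$. Below, $C$ denotes universal constants.

*Step 1: distances from $F$.* There is a vector $g_0$ with $\|g_0\|\le\sqrt k/\phi(\gamma)$, $X_\gamma'g_0=\operatorname{sign}(\bar\beta_\gamma)$ and $|x_j'g_0|\le1/2$ for $j\notin\gamma$. Otherwise, separation of two compact convex sets would give an $h$ with

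$$\operatorname{sign}(\bar\beta_\gamma)'h_\gamma-\tfrac12\|h_{\gamma^c}\|_1>\sqrt k\,\|Xh\|/\phi(\gamma),$$

contrary to the definition of $\phi(\gamma)$.

Let $H$ project onto the span of $X_\gamma$, and let $\rho\le\sqrt{13}$. By the union bound and the choice of $\lambda$, the point $\lambda g_0+\rho(I-H)Z$ lies in $F$ with probability at least $3/4$. Lemma B.1 and the triangle inequality give

$$E\operatorname{dist}^2(\rho Z,F)\le C(\lambda^2\|g_0\|^2+k+1)\le C\{\lambda^2k/\phi(\gamma)^2+1\}. \tag{C.2}$$

The last step uses $\phi(\gamma)\le1$, which follows by taking $h$ to have random signs on $\gamma$ and zeros elsewhere.

*Step 2: a comparison.* For any $y$, a LASSO solution at level $\lambda$ and its residual $v$ satisfy (A.2). By general position, the indices with $|x_j'v|=\lambda$ and the signs of these $x_j'v$ define some $s\in\mathcal S$. Then $y\in C_s$ unless a coordinate of $b(y,\lambda)$ vanishes. The sets $C_s$ therefore cover $\mathbb R^n$ up to a null set.

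Fix $Y$, and now let $(u_0,v_0)$ be the decomposition (A.1) of the point $\bar u+Z$. By Jensen's inequality,

$$\log W_+=\log E\,e^{-J(\bar u+Z)+\|Z\|^2/2}\ge-EJ(\bar u+Z)+n/2=-EL(u_0,v_0).$$

Lemma A.1 thus gives a coupling in which $u$ is a posterior draw of $X\beta$ and $EL(u,v)\le EL(u_0,v_0)$.

Put $z=Y-\bar u$, $\xi=u-\bar u$, $\zeta=v-Z$ and $\xi_0=u_0-\bar u=Z-v_0$. By (A.2), $u'v-u_0'v_0\ge(\xi-\xi_0)'v_0$. Expanding $L$, we get

$$E\left[\tfrac12\|\xi\|^2+\tfrac12\|\zeta\|^2-\xi'\{z+(1-\kappa)Z+\kappa\xi_0\}\right]\le(1-\kappa)E(\|\xi_0\|^2-Z'\xi_0)-z'E\xi_0 . \tag{C.3}$$

Applying (A.3) to the points $\bar u\pm Z$ shows that $EZ'\xi_0\ge0$. As $0\le\kappa\le1$, the right hand side of (C.3) is at most $E\|\xi_0\|^2-z'E\xi_0$.

*Step 3: absorbing the noise.* For $g\in F$, the pair $(\bar\beta,g)$ satisfies (A.2). Hence (A.3) gives

$$\xi'(g-Z)\le\xi'\zeta,\qquad \|\xi_0\|^2\le\xi_0'(Z-g).$$

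The second inequality implies $\|\xi_0\|\le\operatorname{dist}(Z,F)$. In the first, take $g$ to be the point of $F$ nearest to $V=(3-2\kappa)Z+2\epsilon$. Then

$$\xi'\{\epsilon+(1-\kappa)Z\}\le\tfrac12\xi'\zeta+\tfrac12\|\xi\|\operatorname{dist}(V,F).$$

Let $U=B+\operatorname{dist}(Z,F)+\frac12\operatorname{dist}(V,F)$. The integrand on the left of (C.3) is at least

$$\tfrac38\|\xi\|^2-\|\xi\|U\ \ge\ \tfrac18\|\xi\|^2-U^2.$$

So for each $Y$,

$$\tfrac18\int\|X\beta-\bar u\|^2\,\Pi(d\beta\mid Y)\le E(U^2\mid Y)+E\|\xi_0\|^2-z'E\xi_0 .$$

Now average over $Y$. The vector $E\xi_0$ does not depend on $Y$, so the last term contributes at most $B\,E\|\xi_0\|$. Unconditionally, $V\sim N_n(0,\rho^2I)$ with $\rho^2\le13$. The bound (C.2) and the triangle inequality complete the proof. ∎
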